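# A Woodbury Theorem for the Frobenius Form and Application to Subquadratic Updates of Pseudo-Determinants and Generalized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the pseudo-determinant and the generalized inverses of a matrix respond to an update when nothing is assumed about its rank or index. We prove that a rank-one update of a matrix in Frobenius normal form is returned to that form by a similarity that can be found and applied in nearly linear time. The construction is deterministic and works over every field. We deduce that the invariant factors, characteristic polynomial, pseudo-determinant, and any requested entry of the Drazin inverse of an arbitrary $n\times n$ matrix can be maintained with $O(n^{1.58})$ field operations per entry update, in the worst case. Earlier algorithms for the characteristic polynomial were randomized and at least quadratic. The same bound holds for every fixed expression in Moore–Penrose inverses. We apply these results to the likelihood function of Gaussian process regression and to exact distances in dynamic directed graphs.

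## 1 Introduction

When an invertible matrix $A$ receives a rank-one update, the Sherman–Morrison–Woodbury identity and the determinant lemma give

$$
(A+uv^{\top})^{-1}=A^{-1}-\frac{A^{-1}uv^{\top}A^{-1}}{1+v^{\top}A^{-1}u},\qquad
\det(A+uv^{\top})=(1+v^{\top}A^{-1}u)\det A, \tag{1}
$$

where the first relation needs a non-zero denominator. Their value is that the modified matrix need not be factored again (Hager, 1989). Combined with fast matrix multiplication, they allow the determinant and any entry of the inverse to be maintained in subquadratic time per entry update (Sankowski, 2004; van den Brand et al., 2019).

Much work has sought counterparts of (1) for singular matrices. Meyer (1973) treated the Moore–Penrose inverse of a rank-one update. Fill and Fishkind (1999) and Deng (2011) gave identities for the Moore–Penrose and Drazin inverses under rank or range conditions. Ameli and Shadden (2022) studied the singular Woodbury matrix

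$$
M=A^{\dagger}-A^{\dagger}X\,(Y^{*}A^{\dagger}X)^{\dagger}\,Y^{*}A^{\dagger}, \tag{2}
$$

which includes the precision matrix of Gaussian process regression. They obtained its pseudo-determinant when $A$ is range-Hermitian and $M$ has index one. On the algorithmic side, subquadratic updates are known for the rank (Frandsen and Frandsen, 2009; van den Brand et al., 2026) and for the pseudo-inverse of a matrix that keeps full rank (van den Brand et al., 2019, Theorem C.7).

An unrestricted index is an obstacle of a different kind. Setting the corner entry of a cyclic shift to zero turns an invertible matrix into a nilpotent one. The Drazin inverse then changes by a matrix of rank $n$, so no low-rank correction as in (1) can describe it. The pseudo-determinant, which is read from the lowest non-zero coefficient of the characteristic polynomial, moves from one end of that polynomial to the other.

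It is therefore natural to maintain the whole similarity class, that is, the Frobenius normal form. Frandsen and Sankowski (2011) did so in randomized time $\tilde O(mn^2)$ per rank-one update, where $m\le n$ is the number of invariant factors. Karczmarz and Sankowski (2023) maintained an explicit transformation matrix in randomized time $\tilde O(n^2)$ when $m=1$. We know of no earlier nearly quadratic bound for all matrices. For entry updates, we know of no earlier subquadratic bound even when $m=1$.

We obtain both bounds, deterministically and over every field.

- We show that a rank-one update changes the Frobenius decomposition of any matrix by a linear circuit of size $\tilde O(n)$, which can be found in $\tilde O(n)$ operations (Theorem 4). This circuit takes the place of the low-rank correction in (1).
- We maintain the invariant factors and any entry of the resolvent in $O(n^{1.58})$ worst-case operations per entry update (Theorem 7). The pseudo-determinant, index, and Drazin inverse follow.
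- We extend this bound to every fixed expression in sums, products, adjoints, and Moore–Penrose inverses (Theorem 8). This covers (2) with no hypothesis on rank or index.

We also give two applications.

- The likelihood of a Gaussian process with a linear mean can be maintained at the same cost, as an exact function of its two variance hyperparameters.
- Exact distances in an unweighted directed graph can be maintained with update and query time $O(n^{1.58})$. The bound of Karczmarz and Sankowski (2023) is $O(n^{1.673})$.

Section 2 fixes the notation and the cost model. Section 3 states the main results, and Section 4 contains the applications. Section 5 summarizes the algorithm and compares complexities, and Section 6 concludes. The proofs of Section 3 are in Appendix A.

## 2 Preliminaries

Let $\mathbb F$ be a field and $R=\mathbb F[t]$. We count field operations and zero tests; the accompanying work on indices is of the same order. The symbol $\tilde O$ hides powers of $\log n$, and $\omega$ is the exponent of matrix multiplication. A *linear circuit* is a straight-line program in which each gate forms a fixed linear combination of two earlier values. Its size counts the gates, inputs, and outputs. We use three standard facts.

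- **(F1)** Products, divisions, and extended greatest common divisors of polynomials of degree at most $d$ cost $\tilde O(d)$. Multiplication by a fixed polynomial and division with remainder by a fixed monic polynomial have linear circuits that can be built at this cost (Cantor and Kaltofen, 1991; von zur Gathen and Gerhard, 2013).
- **(F2)** A linear circuit of size $s$ for a matrix over a commutative ring yields, in $O(s)$ steps, a circuit of size $O(s)$ for its transpose. This is the transposition principle (Bürgisser et al., 1997, Chapter 13).
- **(F3)** The Frobenius form of an $n\times n$ matrix and a transformation matrix can be computed deterministically in $O(n^{\omega+\varepsilon})$ operations for any $\varepsilon>0$ (Storjohann, 2001).

We call $a\in[1/2,1]$ *admissible* if an $s\times s$ matrix can be multiplied by an $s\times\lceil s^{1/a}\rceil$ matrix with a bilinear algorithm of $O(s^3)$ operations. Every $a\in(1/(4-\omega),1]$ is admissible. Le Gall and Urrutia (2018) proved the rectangular bounds $\omega(1,1,1.5)\le2.7966$ and $\omega(1,1,1.75)\le3.0216$. By convexity $\omega(1,1,1.725)<3$, so $a=1/1.725<0.58$ is admissible.

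We fix an admissible $a$ and put $k=\lceil n^a\rceil$. Note that $n^2\le k^2n$. For $1\le s\le k$, the product of an $s\times s$ and an $s\times n$ matrix costs

$$
O\big((1+ns^{-1/a})\,s^3\big)=O(sk^2). \tag{3}
$$

If the entries are polynomials of degree less than $d$, the same bilinear algorithm costs $\tilde O(dsk^2)$.

We describe Frobenius forms by rational models (Fuhrmann, 1976). Write a rational function as $r=\lfloor r\rfloor+\{r\}$, where $\lfloor r\rfloor$ is a polynomial and $\{r\}$ is strictly proper. The strictly proper functions form an $R$-module $\mathbb T$ under

$$
c\cdot z=\{cz\}.
$$

A dot always denotes this action, and juxtaposition denotes the ordinary product. For monic $f$, the submodule $\mathbb T_f$ consists of the fractions $p/f$ with $\deg p<\deg f$. We use the coefficients of $p$ as coordinates.

A *chain* is a sequence $\mathbf f=(f_1,\dots,f_m)$ of monic polynomials with $f_{i+1}\mid f_i$. We set $f_i=1$ for $i>m$. The degree of the chain is $\sum_i\deg f_i$. If it equals $n$, then

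$$
\deg f_i\le n/i. \tag{4}
$$

Let $\mathcal N(\mathbf f)=\bigoplus_i\mathbb T_{f_i}$, and let $F(\mathbf f)$ be the block companion matrix of the action of $t$ on it. Every square matrix has a *Frobenius decomposition* $SAS^{-1}=F(\mathbf f)$. The non-constant $f_i$ are its invariant factors.

For $F=F(\mathbf f)$ and a vector $v$, define

$$
\hat v(z)=v^{\top}(tI-F)^{-1}z=\sum_{j\ge0}(v^{\top}F^jz)\,t^{-j-1}.
$$

Since $\hat v(Fz)=t\hat v(z)-v^{\top}z$, the map $\hat v:\mathcal N(\mathbf f)\to\mathbb T$ is $R$-linear. Hence

$$
\hat v(z)=\sum_i b_i\cdot z_i,\qquad b_i=\Big\lfloor f_i\sum_{j<\deg f_i}v_{ij}\,t^{-j-1}\Big\rfloor, \tag{5}
$$

where $v_{ij}$ are the coordinates of $v$ in block $i$. Conversely, every $R$-linear map into $\mathbb T$ has this form, with $v^{\top}z$ its coefficient of $t^{-1}$. Sums such as (5) are accumulated from $i=m$ to $i=1$. Each partial sum then lies in $\mathbb T_{f_i}$, and the total cost is $\tilde O(n)$.

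We write $A^{D}$ for the Drazin inverse and $A^{\dagger}$ for the Moore–Penrose inverse. The pseudo-determinant $\operatorname{pdet}A$ is the product of the non-zero eigenvalues. If $\prod_if_i=t^{\mu}q(t)$ with $q(0)\ne0$, then $\operatorname{pdet}A=(-1)^{n-\mu}q(0)$. The index of $A$ is the order of $f_1$ at zero, and the nullity is the number of $f_i$ divisible by $t$. Finally, $-A^{D}$ is the constant term of the Laurent expansion of $(tI-A)^{-1}$ at zero. Each of these quantities, or one entry in the case of $A^D$, follows in $\tilde O(n)$ operations from $\mathbf f$ or from one entry of the resolvent.

## 3 Main Results

Section 3.1 treats one update, Section 3.2 treats sequences of updates, and Section 3.3 adds Moore–Penrose inverses.

### 3.1 A Woodbury Theorem for the Frobenius Form

We reduce a rank-one update to two operations on modules: dividing by one element, and passing to the kernel of one map. Both can be carried out by steps that involve only neighboring blocks.

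The *elementary automorphisms* of $\mathcal N(\mathbf f)$ are

$$
z_i\leftarrow c\cdot z_i,\qquad z_i\leftarrow z_i+c\cdot z_{i+1},\qquad z_{i+1}\leftarrow z_{i+1}+c\,\frac{f_i}{f_{i+1}}\cdot z_i, \tag{6}
$$

where $c\in R$, and $c$ is coprime to $f_i$ in the first case. A *splitting* of $\mathbf f$ is a pair of chains $\mathbf g,\mathbf h$ with $f_i=g_ih_i$ for all $i$.

**Lemma 1.** *Let $\mathbf f$ have length and degree $O(n)$.*

(a) *Given $u\in\mathcal N(\mathbf f)$, we can find a splitting and an automorphism $\alpha$ with $\alpha u=(\{1/h_1\},\dots,\{1/h_m\})$.*

(b) *Given $\lambda(z)=\sum_ib_i\cdot z_i$ with $\deg b_i<\deg f_i$, we can find a splitting and an automorphism $\beta$ with $\lambda(\beta^{-1}z)=\sum_ig_i\cdot z_i$.*

*In both cases the cost is $\tilde O(n)$, and the automorphism is a product of $O(1)$ elementary ones for each $i$.*

Part (a) is an effective form of the classical description of an element of a torsion module by its height sequence (Kaplansky, 1954). It requires no factorization of polynomials.

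**Lemma 2.** *For a splitting of $\mathbf f$, put $\bar f_i=g_ih_{i+1}$. Then $f_{i+1}\mid\bar f_i\mid f_i$, so $\bar{\mathbf f}$ is a chain.*

(a) *The map $\pi:\mathcal N(\mathbf f)\to\mathcal N(\bar{\mathbf f})$ defined by*

$$
(\pi z)_i=\frac{h_i}{h_{i+1}}\cdot z_i-z_{i+1},\qquad z_{m+1}=0,
$$

*is onto. Its kernel is generated by $(\{1/h_i\})_i$.*

(b) *The map $\kappa:\mathcal N(\bar{\mathbf f})\to\mathcal N(\mathbf f)$ defined by*

$$
(\kappa y)_1=y_1,\qquad(\kappa y)_i=y_i-\frac{g_{i-1}}{g_i}\cdot y_{i-1}\quad(i\ge2),
$$

*is an isomorphism onto the kernel of $z\mapsto\sum_ig_i\cdot z_i$.*

The next statement connects these two maps to the update.

**Proposition 3.** *Let $F=F(\mathbf f)$ have order $n$. Let $u=(\{1/h_i\})_i\ne0$ for a splitting of $\mathbf f$, and let $v$ be any vector, with $b_i$ as in (5). Define*

$$
\chi=h_1\big(1-\hat v(u)\big),\qquad \tilde{\mathbf f}=(\chi f_1,\bar f_1,\dots,\bar f_m),\qquad
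\iota z=\Big(z_1+\frac{\hat v(z)}{\chi},\ \pi z\Big). \tag{7}
$$

*Then $\chi$ is a monic polynomial, $\iota$ maps $\mathcal N(\mathbf f)$ injectively into $\mathcal N(\tilde{\mathbf f})$, and*

$$
\iota\,(F+uv^{\top})=F(\tilde{\mathbf f})\,\iota. \tag{8}
$$

*The image of $\iota$ is the kernel of $\lambda(w,y)=\chi\cdot w-\sum_i\bar b_i\cdot y_i$, where*

$$
\bar b_i=h_{i+1}\Big(c-\sum_{j>i}\frac{b_j}{h_j}\Big),\qquad c=1+\sum_j\Big\lfloor\frac{b_j}{h_j}\Big\rfloor. \tag{9}
$$

*If $(w,y)=\iota z$, then*

$$
z_1=\frac{\lfloor h_1w\rfloor+\sum_ih_{i+1}\cdot y_i}{h_1},\qquad z_{i+1}=\frac{h_i}{h_{i+1}}\cdot z_i-y_i. \tag{10}
$$

The first component of $\iota$ comes from the identity (1) applied to $tI-F$. There the denominator $1-\hat v(u)$ is never the zero function, however singular the matrices are. Combining the three statements gives our first theorem.

**Theorem 4.** *Let $F(\mathbf f)$ have order $n$, and let $u,v\in\mathbb F^n$. In $\tilde O(n)$ operations we can deterministically compute a chain $\mathbf f'$ and linear circuits for an invertible matrix $C$, its inverse, and their transposes, such that*

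$$
C\,\big(F(\mathbf f)+uv^{\top}\big)\,C^{-1}=F(\mathbf f').
$$

**Remark.** The construction shows that $f_{i+1}\mid f'_i$ and $f'_{i+1}\mid f_i$, which are the interlacing relations of Thompson (1980). For real symmetric matrices, Theorem 4 has a known numerical analogue. The eigenvectors of a diagonal matrix plus a symmetric rank-one term form a Cauchy-like matrix, which the fast multipole method applies approximately (Gu and Eisenstat, 1995). Theorem 4 is exact and allows arbitrary Jordan structure before and after the update.

Suppose $SAS^{-1}=F(\mathbf f)$. Applying Theorem 4 to $Su$ and $S^{-\top}v$ gives, without any hypothesis,

$$
(A+uv^{\top})^{D}=(CS)^{-1}\,F(\mathbf f')^{D}\,(CS).
$$

Running the circuits on the $n$ columns of $S$ and the $n$ rows of $S^{-1}$ proves the following.

**Corollary 5.** *An explicit Frobenius decomposition $S,S^{-1},\mathbf f$ of an arbitrary matrix can be maintained deterministically in $\tilde O(n^2)$ operations per rank-one update.*

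### 3.2 Subquadratic Updates

To go below $n^2$, we postpone the work on $S$ for $k$ updates, as Sankowski (2004) does for the inverse. Running the $k$ accumulated circuits column by column would cost $\tilde O(kn^2)$ and gain nothing. The next result reduces this cost.

**Proposition 6.** *Let $A_0=F(\mathbf f)$ and $A_j=A_{j-1}+u_jv_j^{\top}$ for $j\le k$. Let $C_1,\dots,C_k$ be produced by successive applications of Theorem 4, so that $C_j\cdots C_1$ brings $A_j$ to Frobenius form. Put $C=C_k\cdots C_1$. For any $n\times n$ matrix $B$, the products $CB$ and $BC^{-1}$ can be computed in $\tilde O(k^2n)$ operations.*

**Theorem 7.** *Let $a$ be admissible, and let $A$ be any $n\times n$ matrix over any field. After $O(n^{\omega+\varepsilon})$ operations of preprocessing, a deterministic algorithm performs each of the following tasks in $\tilde O(n^{1+a})$ operations in the worst case:*

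(a) *change one entry of $A$ and return the new invariant factors;*

(b) *return a requested entry of $(tI-A)^{-1}$ as a rational function of $t$.*

*In particular, the characteristic and minimal polynomials, rank, index, pseudo-determinant, and any requested entry of $A^{D}$ are available in $O(n^{1.58})$ operations per update.*

### 3.3 Expressions with Pseudo-Inverses

Here $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and conjugation counts as one operation. An *expression* is built from finitely many input matrices by linear combinations, products, adjoints, and Moore–Penrose inverses. Rectangular matrices are padded with zeros, so that all have order $n$.

**Theorem 8.** *For every fixed expression, Theorem 7 holds for its value, where an update now changes one entry of one input. Any entry of any subexpression can also be returned within the same bound. The ranks of all subexpressions may change.*

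For entries of expressions with ordinary inverses that stay non-singular, a reduction to dynamic matrix inversion was given by van den Brand (2021).

**Corollary 9.** *Let $A$ be square, and let $A$, $X$, and $Y$ be otherwise arbitrary conformable matrices with dimensions at most $n$. Under entry updates of all three, the pseudo-determinant of the matrix $M$ in (2) and any requested entry of $M$, $M^{\dagger}$, or $M^{D}$ can be maintained in $O(n^{1.58})$ operations.*

## 4 Applications

### 4.1 The Likelihood Function of a Gaussian Process

Consider data $y\in\mathbb R^n$ with mean $X\beta$ and covariance $\Sigma=\varsigma^2(I+\tau K)$. Here $K$ is positive semi-definite, $\tau\ge0$, and $X$ has $O(n)$ columns and any rank. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the image of $X$. Up to a factor free of $(\tau,\varsigma)$, the restricted likelihood is the density $p$ of $U^{\top}y\sim N(0,U^{\top}\Sigma U)$.

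Ameli and Shadden (2022) identify the precision matrix of this model with a Bott–Duffin inverse. They expand it in a power series in $\tau$, whose convergence they establish for $\tau\|K\|<1$. We can maintain the likelihood for all $\tau$ at once.

**Proposition 10.** *Let $P=I-XX^{\dagger}$ have rank $r$, and define the polynomials*

$$
d_0(\tau)=\det(I+\tau PKP),\qquad d_1(\tau)=\frac{\det\big(I+\tau P(K+yy^{\top})P\big)-d_0(\tau)}{\tau}.
$$

*Then*

$$
-2\log p=r\log(2\pi\varsigma^2)+\log d_0(\tau)+\frac{d_1(\tau)}{\varsigma^2d_0(\tau)}. \tag{11}
$$

*The rank $r$ and all coefficients of $d_0$ and $d_1$ can be maintained in $O(n^{1.58})$ operations per entry update of $K$, $X$, or $y$.*

*Proof.* Put $G=I+\tau U^{\top}KU$. Since $P=UU^{\top}$, we have $d_0=\det G$. The determinant lemma gives $d_1=d_0\,y^{\top}UG^{-1}U^{\top}y$. As $U^{\top}\Sigma U=\varsigma^2G$, this proves (11). Both determinants are read from characteristic polynomials of fixed expressions, so Theorem 8 applies to them and to the rank of $P$. ∎

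Deleting observation $i$ amounts to placing the unit vector $e_i$ in a zero column of $X$, and restoring it reverses this change. Each is one entry update. If $X=X_0D$ with $D$ diagonal, switching a basis function on or off is one entry update of $D$. After any such change, (11) can be evaluated at any hyperparameters with $O(n)$ operations and two logarithms.

### 4.2 Distances in Directed Graphs

**Proposition 11.** *For an unweighted directed graph on $n$ vertices, a randomized algorithm supports edge insertions, edge deletions, and exact distance queries in $O(n^{1.58})$ worst-case time each. Over polynomially many operations, all answers are correct with high probability, even if the operations depend on earlier answers.*

*Proof.* Choose a prime $q\le n^c$ uniformly at random, and apply Theorem 7 to the adjacency matrix $A$ modulo $q$. Field operations then take polylogarithmic time. The $(i,j)$ entry of the resolvent is $\sum_d(A^d)_{ij}t^{-d-1}$. The degrees of its numerator and denominator give the least $d$ with $(A^d)_{ij}\not\equiv0$. We return this $d$, or infinity if the entry is zero.

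The answer is wrong only if $j$ is reachable from $i$ and $q$ divides the number of shortest paths. That number is at most $n^n$, so it has at most $n\log_2n$ prime divisors. The sequence of operations that would occur if all answers were correct does not depend on $q$. A union bound along this sequence, with $c$ large, completes the proof. ∎

## 5 Complexity Analysis

Algorithm 1 summarizes one entry update in amortized form. Appendix A.2 converts its cost to a worst-case bound.

**Algorithm 1.** *Update $A\leftarrow A+\delta e_ie_j^{\top}$.* The stored data are $S$ and $S^{-1}$ from the start of the current phase, circuits for $C=C_l\cdots C_1$ and its inverse with $l<k$, and the current chain $\mathbf f$.

| Step | Task | Cost |
|---|---|---|
| 1 | Compute $u=\delta\,C(Se_i)$ and $v^{\top}=(e_j^{\top}S^{-1})C^{-1}$. | $\tilde O(kn)$ |
| 2 | Apply Theorem 4 to obtain $C_{l+1}$ and the new chain. | $\tilde O(n)$ |
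| 3 | Once $k$ circuits are stored, set $S\leftarrow CS$ and $S^{-1}\leftarrow S^{-1}C^{-1}$, and discard the circuits. | $\tilde O(k^2n)$ per $k$ updates |

Table 1 compares the bounds with those of Frandsen and Sankowski (2011) and Karczmarz and Sankowski (2023).

**Table 1.** Cost per update, where $m$ is the number of invariant factors.

| Maintained quantity | Update | Earlier bound | This paper |
|---|---|---|---|
| Frobenius form, characteristic polynomial | rank one | $\tilde O(mn^2)$, randomized | $\tilde O(n^2)$, deterministic |
| Frobenius form, characteristic polynomial | one entry | $\tilde O(mn^2)$, randomized | $O(n^{1.58})$, deterministic |
| Exact directed distances | one edge | $O(n^{1.673})$, randomized | $O(n^{1.58})$, randomized |

The exponent $1.58$ uses rectangular matrix multiplication. Square multiplication alone gives any exponent above $1+1/(4-\omega)$. This is below $1.84$ with Strassen's algorithm, and it would be $3/2$ if $\omega=2$.

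All bounds refer to exact arithmetic. Over a finite field of polynomial size they also bound the bit complexity, up to logarithms. Over $\mathbb Q$ they do not account for the growth of the numbers. The Frobenius form is discontinuous, and we make no claim of stability in floating-point arithmetic.

## 6 Conclusion

For matrices of unrestricted index, a rank-one update need not change the Drazin inverse by a matrix of low rank. We showed that it always changes the Frobenius decomposition by a circuit of nearly linear size, and that many such circuits can be applied together by fast matrix multiplication. This gives subquadratic updates of pseudo-determinants, generalized inverses, and the whole similarity class, with no hypothesis on the matrices. We do not know whether the exponent can be lowered to that of the ordinary determinant.

## Appendix A Proofs

### A.1 Proofs of Section 3.1

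*Proof of Lemma 1.* We use a standard device from linear algebra modulo an integer (Storjohann and Mulders, 1998). Suppose $\gcd(p,q,f)=1$, and let

$$
c=f/\gcd\big(f,\ p^{\deg f}\bmod f\big),
$$

which is the largest divisor of $f$ coprime to $p$. Every irreducible factor of $f$ divides exactly one of $p$ and $cq$. Hence $p+cq$ is coprime to $f$. This has two consequences, each at cost $\tilde O(\deg f)$.

First, for $z,z'\in\mathbb T_f$ we can find $c$ such that the reduced denominator of $z+c\cdot z'$ is the least common multiple $h$ of those of $z$ and $z'$. To do so, apply the device to $p=hz$ and $q=hz'$ with modulus $h$.

Second, if $z\in\mathbb T_f$ has reduced denominator $h$, we can find $c$ coprime to $f$ with $c\cdot z=\{1/h\}$. To do so, let $p$ be an inverse of $hz$ modulo $h$, and apply the device to $p$ and $q=h$ with modulus $f$.

(a) Let $h_i$ denote the current reduced denominator of $u_i$, which divides $f_i$. We make three passes.

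*Step (i).* For $i=m-1,\dots,1$, use the second map in (6) to replace $h_i$ by $\operatorname{lcm}(h_i,h_{i+1})$. Now $\mathbf h$ is a chain.

*Step (ii).* For $i=1,\dots,m-1$, use the third map in (6) to replace $h_{i+1}$ by

$$
\operatorname{lcm}\Big(h_{i+1},\ \frac{h_i}{\gcd(h_i,\,f_i/f_{i+1})}\Big).
$$

The new value divides $h_i$ and is a multiple of the old one, so $\mathbf h$ remains a chain. Moreover, $h_i$ now divides $h_{i+1}f_i/f_{i+1}$. With $g_i=f_i/h_i$, this says $g_{i+1}\mid g_i$. Later steps change neither $h_i$ nor $h_{i+1}$.

*Step (iii).* Use the first map in (6) to make $u_i=\{1/h_i\}$.

The work for index $i$ is $\tilde O(1+\deg f_i)$, which sums to $\tilde O(n)$.

(b) The pairing $\langle u,z\rangle=\sum_i\{f_iu_iz_i\}$ is symmetric and $R$-bilinear. We have $\lambda(z)=\langle u,z\rangle$ for $u_i=b_i/f_i$. Under this pairing, the first map in (6) is self-adjoint, and the other two are adjoint to each other. Take $\alpha$ from (a), and let $\beta^{-1}$ be its adjoint. Then $\lambda(\beta^{-1}z)=\langle\alpha u,z\rangle=\sum_ig_i\cdot z_i$. ∎

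*Proof of Lemma 2.* The divisibilities hold because $\mathbf g$ and $\mathbf h$ are chains. Also,

$$
\dim\mathcal N(\bar{\mathbf f})=\dim\mathcal N(\mathbf f)-\deg h_1. \tag{A.1}
$$

(a) The polynomial $\bar f_i$ annihilates both terms of $(\pi z)_i$, so $\pi$ is well defined. It sends $u=(\{1/h_i\})_i$ to zero, and the module generated by $u$ has dimension $\deg h_1$. Telescoping gives

$$
\sum_ih_{i+1}\cdot(\pi z)_i=h_1\cdot z_1. \tag{A.2}
$$

If $\pi z=0$, then $z_1\in\mathbb T_{h_1}$ by (A.2), and $z_1$ determines $z$. Thus the kernel has dimension at most $\deg h_1$ and is generated by $u$. By (A.1), $\pi$ is onto.

(b) We have $\bar f_i\mid f_i$ and $f_ig_{i-1}/g_i=\bar f_{i-1}$, so $\kappa$ is well defined. It is injective, because $z=\kappa y$ gives

$$
y_1=z_1,\qquad y_i=z_i+\frac{g_{i-1}}{g_i}\cdot y_{i-1}. \tag{A.3}
$$

Telescoping gives $\sum_ig_i\cdot z_i=g_m\cdot y_m$, which is zero since $g_m=\bar f_m$. The image of $z\mapsto\sum_ig_i\cdot z_i$ contains $g_1\cdot\mathbb T_{f_1}=\mathbb T_{h_1}$. By (A.1), the dimension of its kernel is at most that of $\mathcal N(\bar{\mathbf f})$. Hence $\kappa$ maps onto this kernel. ∎

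*Proof of Proposition 3.* Write $h=h_1$ and $w(z)=z_1+\hat v(z)/\chi$. Since $u\ne0$, we have $\deg h\ge1$. Since $h\cdot u=0$, the function $h\hat v(u)$ is a polynomial of degree less than $\deg h$. Thus $\chi$ is monic of degree $\deg h$, and $w(z)\in\mathbb T_{\chi f_1}$. By (A.1), the chain $\tilde{\mathbf f}$ has degree $n+\deg f_1$.

*Step (i).* We have $w(u)=1/h+\hat v(u)/\chi=1/\chi$. Therefore

$$
w\big(Fz+(v^{\top}z)u\big)=\{tz_1\}+\frac{t\hat v(z)-v^{\top}z}{\chi}+\frac{v^{\top}z}{\chi}=t\cdot w(z),
$$

because $t\hat v(z)/\chi$ is strictly proper. The map $\pi$ is $R$-linear and $\pi u=0$. This proves (8).

*Step (ii).* Since $h\hat v(z)/\chi$ is strictly proper, $\lfloor hw(z)\rfloor=\lfloor hz_1\rfloor$. The strictly proper part of $hz_1$ is given by (A.2). These two facts yield the first formula in (10), and the second is the definition of $\pi$. In particular, $\iota$ is injective.

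*Step (iii).* Each $\bar b_i$ is a polynomial, since $h_j\mid h_{i+1}$ for $j>i$. Expand $\sum_i\bar b_i\cdot(\pi z)_i$. For $i\ge2$, the coefficient of $z_i$ is $\bar b_ih_i/h_{i+1}-\bar b_{i-1}=b_i$. Using $\hat v(u)=\{\sum_jb_j/h_j\}$, the coefficient of $z_1$ is

$$
h\Big(c-\sum_{j>1}\frac{b_j}{h_j}\Big)=b_1+h\big(1-\hat v(u)\big)=b_1+\chi.
$$

Hence $\sum_i\bar b_i\cdot(\pi z)_i=\chi\cdot z_1+\hat v(z)=\chi\cdot w(z)$, that is, $\lambda\iota=0$. The image of $\lambda$ contains $\chi\cdot\mathbb T_{\chi f_1}=\mathbb T_{f_1}$, so $\dim\ker\lambda\le n$. Since $\iota$ is injective, its image is $\ker\lambda$. ∎

*Proof of Theorem 4.* Drop trailing ones from $\mathbf f$, so that $m\le n$. If $u=0$, take $C=I$. Otherwise, take $\alpha$ from Lemma 1(a). It commutes with $F$, so

$$
\alpha(F+uv^{\top})\alpha^{-1}=F+(\alpha u)(\alpha^{-\top}v)^{\top}.
$$

The vector $\alpha^{-\top}v$ is computed by (F2). Apply Proposition 3 to this update to obtain $\iota$ and $\lambda$. Next apply Lemma 1(b) to $\lambda$ on $\mathcal N(\tilde{\mathbf f})$, which gives $\beta$ and a splitting of $\tilde{\mathbf f}$. Lemma 2(b) gives a chain $\mathbf f'$ and an isomorphism $\kappa$ from $\mathcal N(\mathbf f')$ onto $\beta(\ker\lambda)$. Then

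$$
C=\kappa^{-1}\beta\,\iota\,\alpha \tag{A.4}
$$

is a bijection from $\mathcal N(\mathbf f)$ to $\mathcal N(\mathbf f')$. By (8), it satisfies $C(F+uv^{\top})=F(\mathbf f')C$.

We now count operations. The polynomials $b_i$, $\chi$, and $c$ cost $\tilde O(n)$. In (9), write $\bar b_i=h_{i+1}c-s_i$, where

$$
s_m=0,\qquad s_{i-1}=b_i+\frac{h_i}{h_{i+1}}s_i.
$$

We have $\deg s_i<\deg f_{i+1}$, because $b_j/h_j$ has degree less than $\deg g_j\le\deg g_{i+1}$ for $j>i$. Only $\bar b_i$ modulo $g_ih_{i+1}$ matters, so $c$ may be replaced by $c\bmod g_i$. These remainders are computed successively for $i=1,\dots,m$. Thus $\lambda$ is obtained in $\tilde O(n)$ operations.

The four factors of (A.4) and their inverses are given by (5)–(7), (10), (A.3), and Lemma 2. Each uses $O(1)$ multiplications or divisions by fixed polynomials per block. The degrees involved are bounded by a constant times the degrees of that block and its neighbors, and all chains have degree at most $2n$. A change of denominator is a multiplication or an exact division, and so is linear. By (F1), we obtain circuits of size $\tilde O(n)$ for $C$ and $C^{-1}$. By (F2), we obtain their transposes. ∎

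### A.2 Proofs of Section 3.2

We first record the local structure of (A.4). As a vector passes through its factors, we call the value of each block component, initially and after each change, a *wire*. A wire is thus a linear function of the input with values in $\mathbb T$. Its *position* is its block number in $\mathcal N(\mathbf f)$, $\mathcal N(\tilde{\mathbf f})$, or $\mathcal N(\mathbf f')$. In particular, $(\pi z)_i$ has position $i+1$. The computation of $C^{-1}$ passes through the same wires in reverse.

**Lemma A.1.** *There are $O(1)$ wires at each position, and the following hold.*

(a) *In the computation of $C$, and in that of $C^{-1}$, every non-input wire at a position $i\ge2$ is an $R$-linear combination of two earlier wires at positions in $\{i-1,i,i+1\}$.*

(b) *Every wire at a position $i\ge2$ is annihilated by both $f_{i-1}$ and $f'_{i-1}$. Also, $f'_i\mid f_{i-1}$ and $f_i\mid f'_{i-1}$.*

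(c) *Every wire $w$ satisfies $w(Gz)=t\cdot w(z)$ for $G=F$ or for $G=F+uv^{\top}$.*

*Proof.* The case $u=0$ is immediate. Part (a) is read from (6), (10), (A.3), and Lemma 2.

A wire at position $i\ge2$ has a denominator dividing $f_i$, $\bar f_{i-1}$, or $f'_i$. Lemma 2, applied to $\mathbf f$ and to $\tilde{\mathbf f}$, gives

$$
f_i\mid\bar f_{i-1}\mid f_{i-1},\qquad f'_i\mid\bar f_{i-1}\mid f'_{i-1}.
$$

This proves (b).

The wires before $\iota$ satisfy (c) with $G=F$. By (8), the remaining wires satisfy it with $G=F+uv^{\top}$. ∎

Call a linear map *fast* if we can build, in $\tilde O(k^2n)$ operations, a linear circuit that applies it to $n$ vectors. By (3), an $O(k)\times O(\ell)$ matrix over $R/(\phi)$, with $\ell\ge k$, can be applied to $n$ vectors at cost

$$
\tilde O(k^2\ell\deg\phi). \tag{A.5}
$$

The next lemma is the recursion of Bostan et al. (2017), with its cost computed for rectangular products.

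**Lemma A.2.** *Let $r=O(k)$ and $N=O(n)$. For polynomials $p_l,b_l$ of degree $O(n)$, the map*

$$
x\mapsto\sum_{l\le r}p_l\,(b_lx\bmod t^N),\qquad\deg x<N,
$$

*is fast.*

*Proof.* After multiplying the $b_l$ by a power of $t$, we may assume that $N\ge n$ is a power of two. Consider the more general map

$$
\mathbf x\mapsto\mathbf p^{\top}(B\mathbf x\bmod t^D),\qquad D=N/s,
$$

where $B\in R^{r\times s}$ and $\mathbf x\in R^s$ have degree less than $D$. We start with $s=1$.

If $s\le k/2$, split $B=B_0+t^{D/2}B_1$ and $\mathbf x=\mathbf x_0+t^{D/2}\mathbf x_1$ into halves. The value of the map is

$$
(\mathbf p^{\top}B_0)\,\mathbf x_0+t^{D/2}\,\mathbf p^{\top}\big((B_0\mathbf x_1+B_1\mathbf x_0)\bmod t^{D/2}\big).
$$

The row $\mathbf p^{\top}B_0$ is computed once, at cost $\tilde O(rsn)$. Cutting its entries into pieces of degree less than $D$ turns it into an $O(s)\times s$ matrix. By (3), applying this matrix to $n$ vectors costs $\tilde O(Dsk^2)=\tilde O(k^2n)$. The second term is one instance of the same map with $2s$ in place of $s$.

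After $O(\log k)$ steps, we have $k/2<s\le k$ and $D=O(n/k)$. We then multiply by $B$, truncate, and multiply by $\mathbf p^{\top}$ cut into $O(k)$ pieces. Each product costs $\tilde O(Dk^3)=\tilde O(k^2n)$. ∎

We combine this with a displacement rank argument (Kailath et al., 1979).

**Lemma A.3.** *Let $\mathbf f$ have degree $n$. Let $W$ be an $\mathbb F$-linear map from $\mathcal N(\mathbf f)$ to a direct sum of $O(k)$ modules $\mathbb T_\phi$ of total dimension $O(n)$, given by a circuit of size $\tilde O(kn)$. Suppose we know $v_1,\dots,v_k$ such that $W(t\cdot z)=t\cdot Wz$ whenever all $v_j^{\top}z$ vanish. Then $W$ is fast.*

*Proof.* Let $F=F(\mathbf f)$, and let $Z$ denote a lower shift matrix of the appropriate order.

*Step (i).* Put $\Delta=W-Z^{\top}WF$. Suppose that all $v_j^{\top}z$ vanish and that the last coordinate of each block of $Wz$ is zero. Then $WFz=ZWz$ and $Z^{\top}ZWz=Wz$, so $\Delta z=0$. Hence the row space of $\Delta$ lies in the span of the $v_j$ and $O(k)$ rows of $W$, which are obtained by (F2).

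Gaussian elimination gives a basis $q_1,\dots,q_r$ of this span and vectors $x_l$ with $q_l^{\top}x_{l'}=\delta_{ll'}$. With $p_l=\Delta x_l$, we have $\Delta=\sum_lp_lq_l^{\top}$. All this costs $\tilde O(k^2n)$. Identify $p_l$ with a polynomial, so that $(Z^{\top})^jp_l=\lfloor p_l/t^j\rfloor$. Since $Z$ is nilpotent,

$$
Wz=\sum_{j\ge0}(Z^{\top})^j\Delta F^jz=\sum_{l\le r}\big\lfloor t\,p_l\,\hat q_l(z)\big\rfloor. \tag{A.6}
$$

*Step (ii).* Write $z=z'+z''$, where $z'$ contains the first $k$ blocks. By (5), the values $s_l=\hat q_l(z'')$ lie in $\mathbb T_{f_k}$ and are $R$-linear combinations of the $z_i$ with $i>k$.

For $\ell=k,2k,4k,\dots$, the blocks $\ell<i\le2\ell$ contribute through an $r\times\ell$ matrix over $R/(f_\ell)$. By (4) and (A.5), each range costs $\tilde O(k^2n)$. Changes of denominator cost $\tilde O(n)$ per vector. Thus $z\mapsto(z',s_1,\dots,s_r)$ is fast.

*Step (iii).* It remains to apply

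$$
W'(z',s)=\sum_l\big\lfloor t\,p_l\,(\hat q_l(z')+s_l)\big\rfloor.
$$

This map has a circuit of size $\tilde O(kn)$. Its domain has $O(k)$ blocks and dimension $N=O(n)$. Let $F'$ be the action of $t$ on this domain. Each map $(z',s)\mapsto\hat q_l(z')+s_l$ is $R$-linear, so it equals $\hat q'_l$ for a known vector $q'_l$. Reading (A.6) backwards gives

$$
W'-Z^{\top}W'F'=\sum_lp_l\,q_l'^{\top}.
$$

The matrix $F'-Z$ has only $O(k)$ non-zero columns. Therefore the row space of $W'-Z^{\top}W'Z$ lies in a known space of dimension $O(k)$.

Factor this matrix as in Step (i), and regard $Z$ as the action of $t$ on $\mathbb T_{t^N}$. By (5) and (A.6),

$$
W'x=\Big\lfloor t^{1-N}\sum_{l}p'_l\,(b'_lx\bmod t^N)\Big\rfloor
$$

for $O(k)$ known pairs of polynomials $p'_l,b'_l$. This map is fast by Lemma A.2. ∎

*Proof of Proposition 6.* Consider all wires of the $k$ updates as functions of the input $z$ of $C$. There are $O(k)$ at each position. By Lemma A.1(b), every wire at a position $i>k$ is annihilated by $f_{i-k}$. In particular, the wires beyond position $n+k$ vanish.

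If all $v_j^{\top}z$ vanish, then $A_jz=A_0z$ for every $j$. By Lemma A.1(c), every wire then satisfies $w(t\cdot z)=t\cdot w(z)$. Hence Lemma A.3 applies to any $O(k)$ wires whose denominators have total degree $O(n)$.

*Step (i).* The output wires at positions up to $2k$ form one such set. For each $L=2k,4k,8k,\dots$, so do all wires at position $L$, since $\deg f_{L-k}\le2n/L$ by (4). Only $O(\log n)$ of these sets are non-zero, so the map that computes all of them is fast.

*Step (ii).* Fix one such $L$, and put $\phi=f_{L-k}$. If $\phi=1$, there is nothing to compute. Otherwise, all wires at positions from $L$ to $2L$ lie in $\mathbb T_\phi\cong R/(\phi)$.

Consider a subinterval of length $\ell\ge k$ for which all wires at the two end positions are known. By Lemma A.1(a), its interior wires are computed from those end wires and the input components in the interval. This computation is a linear circuit over $R/(\phi)$, with $O(\ell)$ inputs and size $O(k\ell)$.

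Any $O(k)$ interior wires are therefore given by an $O(k)\times O(\ell)$ matrix over $R/(\phi)$. We find this matrix by $O(k)$ runs of the transposed circuit, at cost $\tilde O(k^2\ell\deg\phi)$. By (A.5), applying it to $n$ vectors has the same cost.

If $\ell>k$, we use this procedure for the wires at the middle position and recurse on both halves. If $\ell=k$, we use it for the output wires in the interval. Starting from $[L,2L]$, each level of the recursion costs $\tilde O(k^2L\deg\phi)=\tilde O(k^2n)$. There are $O(\log n)$ levels and $O(\log n)$ values of $L$. Changes of denominator add $\tilde O(n)$ per vector. Thus $C$ is fast.

*Step (iii).* Lemma A.1 also applies to the inverse computations. The same argument, with the final chain in place of $\mathbf f$ and with $C^{-\top}v_j$ in place of $v_j$, shows that $C^{-1}$ is fast. By (F2), so is $C^{-\top}$. This gives $CB$ and $BC^{-1}=(C^{-\top}B^{\top})^{\top}$. ∎

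*Proof of Theorem 7.* Compute $S$, $S^{-1}$, and $\mathbf f$ by (F3), and process updates by Algorithm 1. Step 1 reads one column of $S$ and one row of $S^{-1}$, and passes them through at most $k$ circuits of size $\tilde O(n)$. Step 2 is Theorem 4, and Step 3 is Proposition 6. For a resolvent query, compute $z=CSe_j$ and $v^{\top}=e_i^{\top}S^{-1}C^{-1}$ as in Step 1. The requested entry is $\hat v(z)$, given by (5) for the current chain. The amortized cost is $\tilde O(kn)$.

For the worst-case bound, keep two copies of the structure that exchange roles every $\lfloor k/2\rfloor$ updates. The active copy performs Steps 1 and 2 and answers queries. The other copy queues the incoming updates. It spreads Step 3 over the first half of its inactive period and clears the queue during the second half. Neither copy ever holds more than $k$ circuits, and each does $\tilde O(kn)$ work per update. The last assertion follows from Section 2 with $a=1/1.725$. ∎

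### A.3 Proofs of Section 3.3

We use two known facts. The first is an identity of Wedin (1973). If $E=T-B$, then

$$
B^{\dagger}-T^{\dagger}=B^{\dagger}ET^{\dagger}-B^{\dagger}B^{\dagger*}E^{*}(I-TT^{\dagger})-(I-B^{\dagger}B)E^{*}T^{\dagger*}T^{\dagger}. \tag{A.7}
$$

The second consists of the six formulas of Meyer (1973), which cover all cases of a rank-one update. They express $(T+uv^{*})^{\dagger}-T^{\dagger}$ as a linear combination of outer products of the vectors

$$
T^{\dagger}u,\quad T^{\dagger*}v,\quad(I-TT^{\dagger})u,\quad(I-T^{\dagger}T)v,\quad T^{\dagger*}T^{\dagger}u,\quad T^{\dagger}T^{\dagger*}v. \tag{A.8}
$$

Given these vectors together with $u$ and $v$, the case and the coefficients are found in $O(n)$ operations.

*Proof of Theorem 8.* We again work in phases of $k$ updates. Count the adjoint of every subexpression as a subexpression, and write $T_0$ for the value of a subexpression $T$ at the start of the phase. A *word* is a product of such starting values, with the empty word equal to $I$.

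Let $J$ be the set of row and column indices updated so far in the phase. Let $\mathcal V_\ell$ be the span of the vectors $We_j$, where $j\in J$ and $W$ is a word of length at most $\ell$. For fixed $\ell$, there are $O(k)$ such vectors.

*Step (i).* We claim that for each $T$ there is a constant $\ell_T$ such that the images of $T-T_0$ and $(T-T_0)^{*}$ always lie in $\mathcal V_{\ell_T}$. For inputs we take $\ell_T=0$. Linear combinations and adjoints preserve the claim. For a product,

$$
TT'-T_0T'_0=(T-T_0)T'+T_0(T'-T'_0),
$$

so the constant grows by at most one. For a pseudo-inverse, (A.7) with $B=T_0$ shows that it grows by at most two. The adjoints are treated in the same way. Let $L$ be the largest $\ell_T$.

*Step (ii).* Store all words of length at most $L+2$ explicitly. For $\ell\le L+1$, maintain an echelon basis of $\mathcal V_\ell$ together with its expression in the spanning vectors. Adding a spanning vector costs $O(kn)$, and so does expressing a given $x\in\mathcal V_\ell$ in the spanning vectors. Thus $T_0x$ can be computed from the stored words in $O(kn)$ operations.

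Keep each $T-T_0$ as a list of $O(k)$ rank-one terms whose vectors lie in $\mathcal V_L$. For $x\in\mathcal V_\ell$ with $\ell\in\{L,L+1\}$, the vector $Tx$ then lies in $\mathcal V_{\ell+1}$ and costs $O(kn)$. One entry of $T$ costs $O(k)$.

*Step (iii).* Propagate an entry update from the inputs upward. We show inductively that each subexpression changes by $O(1)$ rank-one terms, computable in $O(kn)$ operations. We always reduce these terms to a factorization of minimal length, at cost $O(n)$. By Step (i), its vectors then lie in $\mathcal V_{\ell_T}$.

Linear combinations and adjoints are immediate. A product requires one application of a factor, or of its adjoint, to $O(1)$ such vectors. For a pseudo-inverse, we process the rank-one terms one at a time by Meyer's formulas. Step (i) also applies to the intermediate matrices, since their differences from $T_0$ have the required images. Each vector in (A.8) requires at most two matrix applications, so Step (ii) gives the cost.

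*Step (iv).* Let $S$ bring the starting value of the whole expression to Frobenius form. Store $SW$ and $W^{*}S^{-1}$ for all words of length at most $L$. For every rank-one term $uv^{*}$ in the change of the expression, we then obtain $Su$ and $v^{*}S^{-1}$ in $O(kn)$ operations. Steps 1 and 2 of Algorithm 1 proceed with these vectors in place of a column of $S$ and a row of $S^{-1}$.

*Step (v).* At the end of a phase, each stored word changes by a matrix of rank $O(k)$. This change and its products with $S$ and $S^{-1}$ require $O(1)$ matrix products with dimensions $n$, $n$, and $O(k)$ in some order. Up to transposition, each splits into $O(n/k)$ products of the kind in (3) with $s=k$, and so costs $O(k^2n)$.

We then apply the $O(k)$ accumulated circuits to the $O(1)$ stored matrices $SW$ and $W^{*}S^{-1}$ by Proposition 6. The total cost of the phase is $\tilde O(k^2n)$. Preprocessing consists of $O(1)$ products, pseudo-inverses, and Frobenius decompositions, and costs $O(n^{\omega+\varepsilon})$. The worst-case bound follows with two copies, as in the proof of Theorem 7. ∎

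*Proof of Corollary 9.* Both $M$ and $M^{\dagger}$ are fixed expressions in $A$, $X$, and $Y$. Padding with zeros changes neither the pseudo-determinant nor the requested entries. Apply Theorem 8. ∎
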